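# Feasible Regions on Which the Least 2-Norm Perturbation Is Exact for Every Linear Objective

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding $\frac{\varepsilon}{2}\|x\|^2$ to the objective of a solvable linear program yields its least 2-norm solution exactly once $\varepsilon$ is small. We ask which closed convex regions have this property for every linear objective that attains its minimum. For semialgebraic regions, and more generally for regions definable in an o-minimal structure, it holds if and only if the least 2-norm solutions have only finitely many different norms. Otherwise some objective has an error at least proportional to $\varepsilon$. For definable convex differentiable constraints with a Slater point, this decides whether the scheme of Mangasarian and De Leone converges superlinearly for all such objectives. We also bound the exactness threshold, determine the definable convex constraints with interior that can be added to every linear program without loss of exactness, and show that no continuous strictly convex perturbation is exact for all linear objectives over the correlation matrices of order three or more.

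AMS Subject Classifications: 90C25, 90C31, 90C05

Key Words: Convex programs, least 2-norm solution, exact regularization, semialgebraic sets, iterative methods

## 1. Introduction

Let $S\subset R^n$ be nonempty, closed and convex. Our subject is the program

$$\min_x\ cx\quad\text{subject to}\quad x\in S \tag{1.1}$$

together with its perturbation

$$\min_x\ cx+\frac{\varepsilon}{2}\|x\|^2\quad\text{subject to}\quad x\in S,\qquad \varepsilon>0. \tag{1.2}$$

Write $X(c)$ for the solution set of (1.1), and $D$ for the set of $c$ with $X(c)\ne\emptyset$. For $c\in D$ let $\bar x(c)$ be the point of $X(c)$ with least 2-norm. Let $x(c,\varepsilon)$ be the solution of (1.2). The perturbation is *exact at $c$* if $x(c,\varepsilon)=\bar x(c)$ for all small $\varepsilon$. We call $S$ *exact* if this holds at every $c\in D$. Polyhedra are exact [9,11].

Mangasarian and De Leone [10] bound the error in a strongly convex program with nonlinear constraints by its Karush-Kuhn-Tucker residual. From this they obtain a scheme that reduces $\varepsilon$ only geometrically and yet converges superlinearly to $\bar x(c)$. Their error bound allows nonlinear constraints, but their scheme is stated for linear programs, and its proof relies on exactness. This raises the question of which other regions are exact. Curvature does not settle it: a disc in the plane is exact if it is centered at the origin, and not otherwise.

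The answer is given by the set of numbers

$$\Lambda(S):=\{\lambda(c)\mid c\in D\},\qquad \lambda(c):=\|\bar x(c)\|. \tag{1.3}$$

These are the distances from the origin to $S$ and to its exposed faces. Our main result, Theorem 3.2, states that for semialgebraic $S$, and more generally for $S$ definable in an o-minimal structure,

$$S\text{ is exact}\iff \Lambda(S)\text{ is finite}. \tag{1.4}$$

Thus finitely many faces are not needed. It is enough that they lie at finitely many distances from the origin.

Section 2 makes no definability assumption. There we show that finiteness of $\Lambda(S)$ implies exactness, and we bound the largest admissible $\varepsilon$ from both sides (Theorem 2.2). Theorem 2.4 bounds it for Gaussian $c$ when $S$ is compact and its extreme points have finitely many norms.

Section 3 treats definable regions. Besides (1.4), it characterizes the compact regions that are exact for almost every $c$ (Theorem 3.5), and the regions with interior that stay exact under all linear side constraints (Theorem 3.6). It then shows that a failure of exactness cannot always be repaired, either by another continuous strictly convex perturbation (Corollary 3.8) or by a definable reformulation with more variables (Theorem 3.9). Section 4 returns to the scheme of [10].

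Earlier work on nonpolyhedral problems fixes the objective. Ferris and Mangasarian [5] derive exactness from weak sharp minima. Friedlander and Tseng [7] prove that exactness for a given problem is equivalent to the existence of a Lagrange multiplier for the problem of minimizing the perturbation over the solution set. Weak sharpness already fails on a centered ball, and the multiplier test concerns one $c$ at a time. For polytopes, González-Sanz and Nutz [8] give a formula for the threshold, and Friedlander, Kubal, Plan and Scott [6] estimate it for Gaussian costs. To our knowledge the exact regions have not been characterized before.

Throughout, $xy$ is the scalar product, $\|\cdot\|$ is the 2-norm (the Frobenius norm for matrices), and $x_+$ is the componentwise positive part. A ball or sphere is *centered* if its center is the origin. For $c\in D$, the *threshold* $\bar\varepsilon(c)$ is the supremum of the $\varepsilon$ with $x(c,\varepsilon)=\bar x(c)$, and is zero if there are none. An infimum over the empty set is $+\infty$.

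## 2. Bounds for the Exactness Threshold

We begin with three elementary facts of a kind familiar from the Yosida approximation of monotone operators [2].

**2.1 Lemma** Let $c\in R^n$, $\varepsilon>0$ and $x=x(c,\varepsilon)$.

(a) The point $x$ is the unique solution of $x\in X(c+\varepsilon x)$.

(b) If $x'\in X(c')$, then

$$\varepsilon\big(\|x\|^2-\|x'\|^2+\|x-x'\|^2\big)\le 2\|c-c'\|\,\|x-x'\|, \tag{2.1}$$

$$\|x\|^2\le\|x'\|^2+\|c-c'\|^2/\varepsilon^2. \tag{2.2}$$

(c) For each real $a$, the set $\{c'\in D\mid\lambda(c')\le a\}$ is closed.

**Proof** Part (a) is the first order optimality condition for (1.2).

For (b), add $(c+\varepsilon x)(x'-x)\ge0$ and $c'(x-x')\ge0$ to get

$$\varepsilon\,x(x-x')\le(c-c')(x'-x).$$

Since $2x(x-x')=\|x\|^2-\|x'\|^2+\|x-x'\|^2$, this gives (2.1). The right side of (2.1) is at most $\varepsilon\|x-x'\|^2+\|c-c'\|^2/\varepsilon$, which gives (2.2).

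For (c), let $c_k\to c'$ with $\lambda(c_k)\le a$. A subsequence of $\bar x(c_k)$ converges. Its limit lies in $X(c')$ and has norm at most $a$. ∎

If $x(c,\varepsilon)=\bar x(c)$, then $\bar x(c)$ is optimal for both costs $c$ and $c+\varepsilon\bar x(c)$, and hence for their convex combinations. By (a), the equality persists for smaller $\varepsilon$. So exactness at $c$ means $\bar\varepsilon(c)>0$.

We now compare the threshold with the change of cost needed to lower the least norm,

$$d(c):=\inf\{\|c-c'\|\mid c'\in D,\ \lambda(c')<\lambda(c)\}.$$

**2.2 Theorem** (Error bound and two-sided threshold bound) Let $c\in D$.

(a) For every $\varepsilon>0$,

$$\|x(c,\varepsilon)-\bar x(c)\|^2\le\lambda(c)^2-\inf\{\lambda(c')^2\mid c'\in D,\ \|c'-c\|\le\varepsilon\lambda(c)\}. \tag{2.3}$$

In particular, $x(c,\varepsilon)=\bar x(c)$ whenever $\varepsilon\lambda(c)<d(c)$.

(b) Suppose $\Lambda(S)$ is finite. Then $S$ is exact. If $\lambda(c)$ is the least element of $\Lambda(S)$, then $\bar\varepsilon(c)=\infty$. Otherwise, with $\lambda_-$ the next smaller element,

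$$0<\frac{d(c)}{\lambda(c)}\le\bar\varepsilon(c)\le\frac{d(c)}{\big(\lambda(c)^2-\lambda_-^2\big)^{1/2}}. \tag{2.4}$$

**Proof** Put $x=x(c,\varepsilon)$. Taking $c'=c$ and $x'=\bar x(c)$ in (2.1) gives

$$\|x-\bar x(c)\|^2\le\lambda(c)^2-\|x\|^2. \tag{2.5}$$

So $\|x\|\le\lambda(c)$, and $c':=c+\varepsilon x$ lies within $\varepsilon\lambda(c)$ of $c$. By Lemma 2.1(a), $x\in X(c')$, whence $\lambda(c')\le\|x\|$. Substitution in (2.5) proves (a).

If $\lambda(c)$ is least, then $d(c)=\infty$ and (a) applies to all $\varepsilon$. Otherwise $d(c)$ is the distance from $c$ to $\{c'\in D\mid\lambda(c')\le\lambda_-\}$. This set is closed and does not contain $c$. Hence $d(c)>0$, and (a) gives the lower bound. For $c'$ in this set and $\varepsilon<\bar\varepsilon(c)$, inequality (2.2) gives

$$\lambda(c)^2-\lambda_-^2\le\|c-c'\|^2/\varepsilon^2.$$

The upper bound follows. ∎

**2.3 Example** Each of the following regions has finite $\Lambda(S)$.

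(i) A polyhedron, since it has finitely many faces.

(ii) A closed convex cone, where $\Lambda(S)=\{0\}$, and the centered unit ball, where $\Lambda(S)=\{0,1\}$. For the ball and $c\neq0$, both bounds in (2.4) equal $\|c\|$.

(iii) The positive semidefinite matrices of trace one. Here $\bar x(c)=P/k$, where $P$ projects onto the eigenspace of the least eigenvalue of $c$ and $k$ is its rank. Thus $\lambda(c)=k^{-1/2}$.

(iv) The matrices of spectral norm at most one. If $c=U\Sigma V^T$ is a reduced singular value decomposition, then $\bar x(c)=-UV^T$ and $\lambda(c)^2=\operatorname{rank}c$.

(v) A product of regions with finite $\Lambda$, or a nonempty intersection of such a region with a centered ball. In the latter case, a least norm solution interior to the ball is, by convexity, also the least norm solution without the ball.

For a random objective only the extreme points matter. The next proof combines the shifting of normal cones under Gaussian measure, used for polytopes in [6], with the sliding paraboloid argument of elliptic regularity theory [13].

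**2.4 Theorem** (Threshold for a Gaussian objective) Let $S$ be compact, and let the norms of its extreme points be $\ell_1<\dots<\ell_N$. Put $\theta=1$ if $N=1$, and otherwise put

$$\theta=\max_{j\ge2}\frac{2\ell_j}{\ell_j-\ell_{j-1}}.$$

Let $c$ be standard Gaussian, and let $w:=\mathrm E\max_{x\in S}cx$ be the Gaussian width of $S$. Then for every $\varepsilon>0$,

$$\operatorname{Prob}\{\bar\varepsilon(c)\ge\varepsilon\}\ge\exp\big(-\theta\varepsilon w-\tfrac12\theta^2\varepsilon^2\ell_N^2\big). \tag{2.6}$$

**Proof** Any two extreme points $z,x$ satisfy

$$z(z-x)\le\tfrac{\theta}{2}\|z-x\|^2. \tag{2.7}$$

If $\|x\|\ge\|z\|$, this follows from $2z(z-x)=\|z\|^2-\|x\|^2+\|z-x\|^2$. If $\|x\|<\|z\|=\ell_j$, it follows from $z(z-x)\le\ell_j\|z-x\|$ and $\|z-x\|\ge\ell_j-\ell_{j-1}$.

Put $k=\theta\varepsilon$. For each $y\in R^n$ choose a minimizer $z(y)$ over $S$ of the strictly concave function $yx-\frac k2\|x\|^2$. It is an extreme point. Define $\Psi(y):=y-kz(y)$. With $z=z(y)$, minimality reads

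$$\Psi(y)(x-z)\ge\tfrac k2\|x-z\|^2\quad\text{for all }x\in S.$$

Thus $X(\Psi(y))=\{z\}$. By (2.7), $(\Psi(y)+\varepsilon z)(x-z)\ge0$ for all extreme $x$, and hence for all $x\in S$. So $z=x(\Psi(y),\varepsilon)$. Therefore $\Psi$ maps into the closed set

$$G:=\{c\mid x(c,\varepsilon)\in X(c)\},$$

on which $\bar\varepsilon(c)\ge\varepsilon$.

The vector $z(y)$ is a supergradient of the finite concave function $y\mapsto\min_{x\in S}(yx-\frac k2\|x\|^2)$. Hence $z(\cdot)$ is Lebesgue measurable and $(y-y')(z(y)-z(y'))\le0$. It follows that

$$\|\Psi(y)-\Psi(y')\|\ge\|y-y'\|.$$

So $\Psi^{-1}$ is nonexpansive, and for each Borel set $B$ the volume of $\Psi^{-1}(B)$ is at most that of $B\cap G$. With $\gamma$ the Gaussian density, we obtain

$$\int_G\gamma\ \ge\int\gamma(\Psi(y))\,dy=\int\exp\big(k\,yz(y)-\tfrac12k^2\|z(y)\|^2\big)\gamma(y)\,dy.$$

The Gaussian mean of $yz(y)$ is at least $-w$, and $\|z(y)\|\le\ell_N$. Jensen's inequality gives (2.6). ∎

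The case $N=1$ covers the convex hull of any nonempty closed subset of a centered sphere. For the cube $[-1,1]^n$ we have $\bar\varepsilon(c)=\min_i|c_i|$ almost surely and $w=n\sqrt{2/\pi}$. Both sides of (2.6) are then $1-w\varepsilon+O(\varepsilon^2)$, so the bound is sharp to first order.

## 3. Characterization of Exact Feasible Regions

Fix an o-minimal structure on the real field, and call its sets and maps *definable*. The reader may take this word to mean semialgebraic, which covers polynomial, second order cone and semidefinite constraints. Larger structures also allow exponentials, logarithms and analytic functions restricted to compact boxes. We use the following standard results [3], [4, Section 4].

**(D1)** Sets and maps described by first order formulas in definable data are definable. A definable set has finitely many connected components. In particular, an infinite definable subset of $R$ contains an interval.

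**(D2)** A definable family of nonempty sets has a definable selection.

**(D3)** The domain of a definable map can be partitioned into finitely many connected definable $C^2$ submanifolds, called cells, on each of which the map is $C^2$.

**(D4)** (Hardt triviality) If $\Gamma\subset R^n\times R^n$ is definable, then $R^n$ has a finite partition into definable sets $A$ such that each $\Gamma\cap(A\times R^n)$ is homeomorphic to a product $A\times F$ by a map preserving the first component.

If $S$ is definable, so are $D$, $X$, $\bar x$ and $\lambda$.

Inequality (2.2) explains why finiteness is necessary. Exactness at $c$ gives

$$\lambda(c')^2\ge\lambda(c)^2-\|c-c'\|^2/\varepsilon^2\quad\text{for all }c'\in D \tag{3.1}$$

for some $\varepsilon>0$. On an exact region every $c\in D$ is therefore a critical point of $\lambda^2$, which is the setting of the definable Morse-Sard theorem [1]. We argue directly in order to obtain a rate as well.

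**3.1 Lemma** Let $S$ and $E\subset D$ be definable, and let $\lambda$ take infinitely many values on $E$. Then there are $c\in E$ and $\kappa>0$ such that

$$\|x(c,\varepsilon)-\bar x(c)\|\ge\kappa\varepsilon\quad\text{for all small }\varepsilon>0. \tag{3.2}$$

**Proof** By (D1) and (D2) there is a definable curve $c(s)\in E$, defined on an open interval, with $\lambda(c(s))^2=s$. By (D3), both $c(s)$ and $\bar x(c(s))$ are differentiable at some $s_0$. Put $c=c(s_0)$, $\bar x=\bar x(c)$ and $\ell=\|\bar x\|$.

There is $L>0$ such that, for all small $t>0$, the points $c'=c(s_0-t)$ and $x'=\bar x(c')$ satisfy

$$\|c'-c\|\le Lt,\qquad\|x'-\bar x\|\le Lt,\qquad\|x'\|^2=\ell^2-t.$$

Let $\delta=\|x(c,\varepsilon)-\bar x\|$. Since $\|x(c,\varepsilon)\|^2\ge\ell^2-2\ell\delta$, inequality (2.1) yields

$$\varepsilon(t-2\ell\delta)\le2Lt(\delta+Lt).$$

Take $t=\varepsilon/(4L^2)$. Then $t/2\le\big(2\ell+1/(2L)\big)\delta$, which is (3.2) with $\kappa=(16\ell L^2+4L)^{-1}$. ∎

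**3.2 Theorem** (Exactness for every objective) For a nonempty closed convex definable set $S$, the following are equivalent.

(a) $\Lambda(S)$ is finite.

(b) $S$ is exact.

(c) $\liminf_{\varepsilon\downarrow0}\|x(c,\varepsilon)-\bar x(c)\|/\varepsilon=0$ for every $c\in D$.

**Proof** Theorem 2.2 shows that (a) implies (b), and (b) clearly implies (c). Lemma 3.1 with $E=D$ shows that (c) implies (a). ∎

**3.3 Example** Definability cannot be omitted. Let $S$ be the convex hull of $p=(1,0)$ and the points $p_k=(\cos2^{-k},\sin2^{-k})$, $k\ge0$. The edge $[p_k,p_{k+1}]$ is at distance $\cos2^{-k-2}$ from the origin, so $\Lambda(S)$ is infinite.

Nevertheless $S$ is exact. The case $c=0$ is trivial. If $c=-tp$ with $t>0$, then $x(c,\varepsilon)=p$ for $\varepsilon\le t$. Near any other $c$ only finitely many faces occur as $X(c')$, because the unit outer normals of the edges accumulate only at $p$. Lemma 2.1(c) then gives $d(c)>0$, and Theorem 2.2(a) applies.

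**3.4 Remark** Let $T$ be a maximal monotone operator on $R^n$, and redefine $X(c)$ as $\{x\mid0\in c+T(x)\}$. Then $x\in X(c+\varepsilon x)$ has a unique solution, $T$ has a closed graph, and $T$ and $X$ have convex values [2]. These facts and monotonicity are all that the proofs of Theorems 2.2 and 3.2 use. Both theorems therefore hold for $T$, the second when its graph is definable.

Exactness for almost every objective has a similar description.

**3.5 Theorem** (Exactness for almost every objective) Let $S$ be compact and definable. The perturbation is exact at almost every $c$ if and only if the extreme points of $S$ have finitely many norms.

**Proof** Sufficiency follows by letting $\varepsilon\downarrow0$ in (2.6).

For necessity, apply (D3) to $\bar x(\cdot)$ and let $U$ be the union of the open cells, a dense set. By (3.1), the gradient of $\lambda^2$ vanishes at almost every point of $U$, and hence throughout $U$. So $\lambda$ is constant on each open cell, and the points of $Y:=\operatorname{cl}\bar x(U)$ have finitely many norms. The minima of $cx$ over $Y$ and over $S$ agree for $c\in U$, and by continuity for all $c$. Thus $S=\operatorname{conv}Y$, and $Y$ contains every extreme point of $S$. ∎

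The two kinds of exactness differ. Consider

$$S=\{x\in R^3\mid\|x\|\le1,\ 4x_1^2+9x_2^2\le1\}.$$

All its extreme points have norm one, but $\lambda(c_1,c_2,0)$ takes every value in $[\frac13,\frac12]$.

If a nonlinear constraint is to be compatible with arbitrary linear constraints, the answer becomes explicit.

**3.6 Theorem** (Constraints that can be added to every linear program) Let $C\subset R^n$, $n\ge2$, be closed, convex and definable, with nonempty interior. The following are equivalent.

(a) $C\cap P$ is exact for every polyhedron $P$ that meets $C$.

(b) The boundary $\partial C$ lies in a finite union of hyperplanes and centered spheres.

**Proof** Assume (b). Add the hyperplanes defining $P$ to the given list. Let $\bar x$ be the least norm solution for a cost $c$ over $C\cap P$, and suppose it lies on none of the spheres. Let $H$ be the intersection of the listed hyperplanes through $\bar x$, with $H=R^n$ if there are none. Take an open ball $U$ about $\bar x$ that misses the spheres and the remaining hyperplanes. Then $U\cap H\subset P$.

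The hyperplanes through $\bar x$ divide $U$ into open convex chambers, and one of these meets the interior of $C$. It misses $\partial C$, so it lies in $C$. Its closure contains $U\cap H$. Hence $U\cap H\subset C\cap P$.

Optimality of $\bar x$ now forces $cx$ to be constant on $H$. Minimality of its norm then makes $\bar x$ the least norm point of $H$. There are finitely many possible $H$, so $\Lambda(C\cap P)$ is finite. Theorem 2.2 gives (a).

Assume (a). The set $\partial C$ is locally the graph of a convex function of $n-1$ variables. Partition it into cells by (D3). The cells of dimension $n-1$ are relatively open, and their union $W$ is dense in $\partial C$. Let $W_1\subset W$ be the set where the second fundamental form $Q$ is nonzero, and let $W_0=W\setminus\operatorname{cl}W_1$. These sets are definable and relatively open, and their union is dense. On each component of $W_0$ the unit normal is constant, so the component lies in a hyperplane.

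Suppose that at some $x\in W_1$ the vector $x$ is not normal to $\partial C$. Then there is a tangent vector $\tau$ with $Q(\tau,\tau)\ne0$ and $x\tau\ne0$. Let $P$ be the plane through $x$ spanned by $\tau$ and the normal. Near $x$, the relative boundary of $C\cap P$ is a $C^2$ arc with nonzero curvature, so it consists of exposed points of $C\cap P$. Since $x\tau\ne0$, their norms fill an interval. By Theorem 3.2 this contradicts (a).

Hence the norm is constant on each component of $W_1$. The sets $W_0$ and $W_1$ have finitely many components, and taking closures gives (b). ∎

One may hope to restore exactness by replacing the squared norm. Let $S$ be compact and let $\phi:S\to R$ be continuous and strictly convex. Let $x_\phi(c)$ be the minimizer of $\phi$ over $X(c)$, and put $\psi(c):=\phi(x_\phi(c))$. We call $\phi$ *exact on $S$* if for every $c$ there is $\varepsilon>0$ such that $x_\phi(c)$ minimizes $cx+\varepsilon\phi(x)$ over $S$. The next result does not require $\phi$ to be smooth or definable.

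**3.7 Theorem** (General perturbations) Let $S$ be compact and definable, and let $\phi$ be continuous and strictly convex on $S$. If $\phi$ is exact on $S$, then $\psi$ takes finitely many values. The converse holds if $\phi$ extends to a finite convex function on $R^n$.

**Proof** Since $S$ is compact and $X$ has a closed graph, $\psi$ is lower semicontinuous. Apply (D4) to the graph of $X$, and refine the partition into cells by (D3). Fix a cell $A$. For each $c\in A$, triviality provides a continuous selection of $X$ on $A$ that passes through $x_\phi(c)$. So $\psi$ is also upper semicontinuous on $A$, and hence continuous there.

If $c'\to c$ within $A$, every limit point of $x_\phi(c')$ lies in $X(c)$ and has $\phi$-value $\psi(c)$. By strict convexity it equals $x_\phi(c)$. Thus $x_\phi$ is continuous on $A$.

Suppose $\phi$ is exact on $S$, and take $\varepsilon$ admissible for $c$. With $x=x_\phi(c)$ and $x'=x_\phi(c')$, we have $c'(x-x')\ge0$, and so

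$$\varepsilon\big(\psi(c')-\psi(c)\big)\ge c(x-x')\ge-\|c-c'\|\,\|x-x'\|.$$

Along any $C^1$ path $c(t)$ in $A$ this gives, at every $t$,

$$\liminf_{t'\to t}\frac{\psi(c(t'))-\psi(c(t))}{|t'-t|}\ge0.$$

A continuous function whose lower right Dini derivative is everywhere nonnegative is nondecreasing. Applying this to the path and to its reverse shows that $\psi$ is constant along the path. Hence $\psi$ is constant on each of the finitely many cells.

For the converse, let $x_\varepsilon$ minimize $cx+\varepsilon\phi(x)$ over $S$. Then $x_\varepsilon\in X(c+\varepsilon y_\varepsilon)$ for a subgradient $y_\varepsilon$ of the extension at $x_\varepsilon$, and these subgradients are bounded. Because $\psi$ is lower semicontinuous and has finitely many values, for small $\varepsilon$ we have

$$\phi(x_\varepsilon)\ge\psi(c+\varepsilon y_\varepsilon)\ge\psi(c).$$

Also $cx_\varepsilon\ge cx_\phi(c)$. So $x_\phi(c)$ minimizes the perturbed objective. ∎

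We apply this to the feasible region of the semidefinite relaxation of the maximum cut problem.

**3.8 Corollary** (Correlation matrices) Let $S$ be the set of positive semidefinite $p\times p$ matrices with unit diagonal, where $p\ge3$. No continuous strictly convex function is exact on $S$.

**Proof** An exact $\phi$ takes finitely many values on the exposed points, by Theorem 3.7. These are dense in the extreme points [12, Theorem 18.6], so $\phi$ takes finitely many values on the closure of the set of extreme points. By strict convexity, it suffices to find a segment in that closure.

Let $V$ be a $p\times2$ matrix with unit rows $v_i$, three of which are pairwise nonparallel. If $VV^T\pm Y\in S$, then $Y=VMV^T$ for a symmetric $2\times2$ matrix $M$ with $v_iMv_i^T=0$ for all $i$. A binary quadratic form that vanishes on three lines is zero. So $VV^T$ is extreme.

Such $V$ are dense among all $p\times2$ matrices with unit rows. In particular the closure contains $VV^T$ for $v_1=\dots=v_{p-1}=(1,0)$ and $v_p=(\cos t,\sin t)$. These matrices depend affinely on $\cos t$ and form a segment. ∎

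Another possible remedy is to change variables or add new ones. This works for an ellipsoid, which is an affine image of a centered ball. It fails for the region of the degree four moment problem on an interval.

**3.9 Theorem** (A region with no exact definable reformulation) Let $q(t)=(t,t^2,t^3,t^4)$ and $K=\operatorname{conv}q([0,1])$. Suppose an affine map $x\mapsto Bx+b$ carries a closed convex definable set $S\subset R^n$ onto $K$. Then (3.2) holds on $S$ for some $\kappa>0$ and some cost $c=B^Ta$.

**Proof** For $s,t\in[0,1]$, let $a(s,t)$ be the vector of nonconstant coefficients of the polynomial $(\tau-s)^2(\tau-t)^2$. This cost is minimized over $K$ precisely on the segment $[q(s),q(t)]$. Put $c(s,t)=B^Ta(s,t)$, so that $X(c(s,t))$ is the preimage in $S$ of that segment.

By Lemma 3.1 it suffices to show that $\lambda(c(s,t))$ takes infinitely many values. Suppose it does not. By (D1), $\lambda(c(s,s))$ equals a constant $\ell$ on some open interval. For $s\ne t$ in this interval, $\bar x(c(s,s))$ and $\bar x(c(t,t))$ are distinct points of norm $\ell$. Their midpoint belongs to $X(c(s,t))$ and has smaller norm. Since there are finitely many values, $\lambda(c(s,t))\le\ell_-$ for a fixed $\ell_-<\ell$. Letting $t\to s$ and using Lemma 2.1(c) gives $\ell\le\ell_-$, a contradiction. ∎

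## 4. Application to the Superlinearly Convergent Scheme

We now take the constraints of [10], namely

$$S=\{x\mid x\ge0,\ g(x)\le0\}, \tag{4.1}$$

where $g:R^n\to R^m$ is convex and differentiable. We assume a Slater point $\hat x>0$ with $g(\hat x)<0$.

Given $\varepsilon>0$ and $(x,u)\in R^n\times R^m_+$, put $v=c+\varepsilon x+u\nabla g(x)$ and define the residual

$$r(x,u,\varepsilon):=\big[\,|xv-ug(x)|+\|(-v)_+\|+\|g(x)_+\|+\|(-x)_+\|\,\big]^{1/2}.$$

Fix $\varepsilon_0,\xi>0$, $\mu,\eta\in(0,1)$ and $\rho>1$. The scheme of [10, Theorem 3.8], transferred to (4.1), computes by any method points $(x_i,u_i)\in R^n\times R^m_+$ with

$$\varepsilon_i=\mu^i\varepsilon_0,\qquad r(x_i,u_i,\varepsilon_i)\le\xi\,\varepsilon_i^{1/2}\eta^{\rho^i}. \tag{4.2}$$

**4.1 Theorem** (Superlinear convergence under nonlinear constraints) Let $S$ be given by (4.1), with $g$ convex and differentiable, and let a Slater point exist.

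(a) If $\Lambda(S)$ is finite, then for each $c\in D$ there is a constant $\sigma$ such that every sequence satisfying (4.2) obeys

$$\|x_i-\bar x(c)\|\le\sigma\xi\eta^{\rho^i}$$

as soon as $\varepsilon_i\lambda(c)<d(c)$, which holds for all large $i$.

(b) If $S$ is definable and $\Lambda(S)$ is infinite, then there are $c\in D$ and $\kappa'>0$ such that every sequence satisfying (4.2) obeys

$$\|x_i-\bar x(c)\|\ge\kappa'\mu^i\quad\text{for all large }i.$$

**Proof** Fix $c\in D$ and $\varepsilon\le\varepsilon_0$. Let $x^*=x(c,\varepsilon)$, and let $(u^*,v^*)$ be a pair of optimal multipliers for the constraints $g(x)\le0$ and $x\ge0$. Convexity of $g$ and nonnegativity of $u,u^*$ give, as in [10, Lemma 2.1],

$$\varepsilon\|x-x^*\|^2\le(x-x^*)(v-v^*)-(u-u^*)\big(g(x)-g(x^*)\big).$$

Using $x^*v^*=u^*g(x^*)=0$ and $ug(x^*)\le0$, we obtain

$$\varepsilon\|x-x^*\|^2\le xv-ug(x)+x^*(-v)_++u^*g(x)_++v^*(-x)_+. \tag{4.3}$$

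By (2.5), $\|x^*\|\le\lambda(c)$. Since $x^*$ minimizes the Lagrangian, comparison with $\hat x$ gives

$$-u^*g(\hat x)+v^*\hat x\le c\hat x-c\bar x(c)+\tfrac12\varepsilon_0\|\hat x\|^2.$$

So $u^*$ and $v^*$ are bounded independently of $\varepsilon\le\varepsilon_0$. By (4.2) and (4.3), there is a constant $\sigma$ with

$$\|x_i-x(c,\varepsilon_i)\|\le\sigma\varepsilon_i^{-1/2}r(x_i,u_i,\varepsilon_i)\le\sigma\xi\eta^{\rho^i}.$$

Part (a) now follows from Theorem 2.2. For (b), take $c$ and $\kappa$ from Lemma 3.1 with $E=D$. Then for all large $i$,

$$\|x_i-\bar x(c)\|\ge\kappa\varepsilon_0\mu^i-\sigma\xi\eta^{\rho^i}\ge\tfrac12\kappa\varepsilon_0\mu^i.\qquad∎$$

In case (b) the lower bound holds even when every perturbed problem is solved exactly, so no tightening of the residual tolerance can restore the superlinear rate.
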